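# BLOCK-SPARSE SIGNAL RECONSTRUCTION WITHOUT EXHAUSTIVE SEARCH: A CONDITIONALLY SHARP RESTRICTED ISOMETRY THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract–** We ask how large the block restricted isometry constant $\delta_{tK}$, for an integer $t\ge2$, can be if every block $K$-sparse signal is to be reconstructed efficiently. Let $\kappa_t=2t+2\sqrt{t(t-1)}$. For every fixed constant below $(\kappa_t-1)/(\kappa_t+1)$, we give a deterministic, noise-stable pursuit algorithm whose running time is $2^{O(K)}$ times a polynomial. The bound is $0.7445\ldots$ for $\delta_{2K}$ and $0.8319\ldots$ for $\delta_{3K}$, beyond the limit of mixed $l_2/l_1$ minimization. Under a hardness hypothesis for a planted sparse vector problem, the bound is exact: above it, no algorithm with this running time finds even a vector correlated with the signal. For noiseless data and unrestricted $K$, a second, randomized algorithm runs in polynomial time and closes all but a vanishing fraction of the gap between the $l_2/l_1$ limit and this bound as $t\to\infty$. Under a second hypothesis, polynomial time cannot close the gap completely. Both hypotheses are supported by an unconditional lower bound for low-degree polynomials.

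**Keywords–** Block sparsity, compressed sensing, block RIP, subspace pursuit, computational threshold

## 1. INTRODUCTION

Compressed sensing seeks a sparse vector $\mathbf x$ from an under-determined system $\mathbf y=\mathbf D\mathbf x$. In the block-sparse model, $\mathbf x$ consists of $M$ blocks of length $d$, at most $K$ of which are nonzero. If the block restricted isometry property (block RIP) [2] holds with $\delta_{2K}<1$, the solution is unique and can be found by trying all $\binom MK$ supports. The known faster methods need a smaller constant.

Among greedy methods, Kamali et al. [1] extended Subspace Pursuit [3] to blocks and proved exact reconstruction for $\delta_{3K}<0.1672$. For $d=1$, the bound $0.4859$ was obtained in [4]. Convex relaxation goes further. Cai and Zhang [5] proved that $l_1$ minimization succeeds when $\delta_{tK}<\sqrt{(t-1)/t}$, and the same holds for mixed $l_2/l_1$ minimization [6]. This condition is sharp for those programs [5], [7]. It is the best published condition of this form that we know for an efficient method.

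Each of these constants belongs to one algorithm. The question behind them is where the problem itself becomes hard. It is convenient to replace a bound $\delta$ on $\delta_{tK}$ by the ratio $\kappa=(1+\delta)/(1-\delta)$, and to put
$$\kappa_t=2t+2\sqrt{t(t-1)}=1+\left(\sqrt t+\sqrt{t-1}\right)^2. \tag{1}$$
The $l_2/l_1$ condition is exactly $\kappa<\kappa_t-1$.

In this paper we show that reconstruction in time $2^{O(K)}$ times a polynomial is possible for $\kappa<\kappa_t$. Under Hypothesis A below, it is impossible for $\kappa>\kappa_t$. In particular, under that hypothesis $\kappa_t$ is the exact polynomial-time threshold when $K=O(\log M)$. For unrestricted $K$ and noiseless data, we reach $\kappa_t-o(1)$ in polynomial time as $t\to\infty$. Under Hypothesis B, the polynomial-time threshold is nevertheless strictly below $\kappa_t$. The algorithmic results are unconditional and hold for every block length.

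Several ingredients come from earlier work. Testing the RIP on sparse vectors whose average is a given dense vector is the idea of [5]; we use it in the form of Maurey's empirical method [8]. Our first convex program is a block version of the elastic net [9], and our second strengthens the perspective relaxation [10]. Projecting out selected blocks and searching a tree of supports are standard pursuit steps [3], [11].

The closest hardness result is that of Kelner et al. [12], who reduce negatively spiked sparse PCA (see also [13], [14]) to ill-conditioned sparse regression. Our reduction starts from a variant of that problem and produces matrices that satisfy the RIP with an optimal constant.

Section 2 gives the definitions, the hypotheses and four lemmas. Section 3 presents the algorithms, and Section 4 proves the main theorem. Section 5 compares the conditions, and Section 6 concludes.

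## 2. BLOCK SPARSITY AND BLOCK RIP

### a) Block sparsity

The blocks of $\mathbf x$ are $\mathbf x[1],\dots,\mathbf x[M]\in\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean norm and $\|\mathbf x\|_{2,1}=\sum_j\|\mathbf x[j]\|$. "Sparse" and "support" refer to blocks, and $\mathbf x_S,\mathbf D_S$ are the restrictions to a set $S$ of blocks. The *correlation* of two vectors is the cosine of their angle. The letters $C,c$ denote positive constants that may change from line to line.

Running times refer to real arithmetic. As is customary, a second-order cone or semidefinite program of polynomial size counts as a polynomial-time step and is treated as solved exactly.

### b) Block RIP

**Definition 1. (Block RIP)** [2] The constant $\delta_n$ is the least $\delta$ such that $(1-\delta)\|\mathbf v\|^2\le\|\mathbf D\mathbf v\|^2\le(1+\delta)\|\mathbf v\|^2$ for all $n$-sparse $\mathbf v$.

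After rescaling $\mathbf D$, the condition $\delta_n\le\delta$ is equivalent to
$$\|\mathbf v\|^2\le\|\mathbf D\mathbf v\|^2\le\kappa\|\mathbf v\|^2\quad\text{for all $n$-sparse }\mathbf v,\qquad \kappa=\frac{1+\delta}{1-\delta}.$$
We call this property $\mathrm{RIP}(n,\kappa)$ and use this normalization throughout.

**Definition 2. (Residual problem)** Let $\mathbf y^S$ and $\mathbf D^S$ be the projections of $\mathbf y$ and $\mathbf D_{S^c}$ onto the orthogonal complement of $\operatorname{span}(\mathbf D_S)$.

**Lemma 1. (Projection)** If $\mathbf D$ has $\mathrm{RIP}(n,\kappa)$, then $\mathbf D^S$ has $\mathrm{RIP}(n-|S|,\kappa)$. Moreover, $\|\mathbf y^S-\mathbf D^S\mathbf x_{S^c}\|\le\|\mathbf y-\mathbf D\mathbf x\|$.

Proof: See Appendix A.

**Definition 3. (Profile)** Given $t$, $k$, a value $\tau\in\{t-1,t\}$ and a vector $\mathbf z\ne0$, put
$$\beta=\frac{\|\mathbf z\|_{2,1}}{\sqrt k},\quad \nu_j=\frac{\|\mathbf z[j]\|}{\|\mathbf z\|_{2,1}},\quad P_j=(1-t^{-2})\tau k\,\nu_j,\quad Q_j=(1-P_j)_+ .$$
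We regard $\nu$ as a probability distribution on the blocks.

**Lemma 2. (Independent sparsification)** There are an absolute constant $C$ and integers $k_0(t)$ with the following property. Let $k\ge k_0(t)$ and let $\mathbf D$ have $\mathrm{RIP}(tk,\kappa)$. Let $\mathbf f$ be $k$-sparse, with support disjoint from that of $\mathbf z\neq0$. For numbers $|a_j|\le1/4$, define
$$\rho_j=\left[1-Q_j+Q_j\left(\tfrac{1+a_j}{1-a_j}\right)^2\right]^{-1}=1-4a_jQ_j+O(a_j^2). \tag{2}$$
If $\tau\,\mathbb E_\nu\rho\le t-1$, then
$$\begin{aligned}&\Big(\|\mathbf f\|^2+\sum_{P_j\ge1}\|\mathbf z[j]\|^2+\frac{\beta^2}{4\tau}\mathbb E_\nu\big[(1-a)^2/\rho\,;P<1\big]\Big)^{1/2}\\&\qquad\le(1+Ct^{-2})\Big(\|\mathbf D(\mathbf f-\mathbf z)\|+\Big(\frac{\kappa\beta^2}{4\tau}\mathbb E_\nu\big[(1+a)^2;P<1\big]\Big)^{1/2}\Big).\end{aligned} \tag{3}$$

Proof: See Appendix B.

The next lemma concerns scalar blocks and describes the hard instances.

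**Lemma 3. (Two quadratic forms)** Let $t\ge2$ and $b=\kappa_t/2$. Let $T\subset\{1,\dots,M\}$ have $K$ elements, and for $\mathbf v\in\mathbb R^M$ put $\bar v=K^{-1}\sum_{j\in T}v_j$.

(i) On $tK$-sparse vectors, the form
$$G_1(\mathbf v)=\frac b{tK}\Big(\sum_jv_j\Big)^2+b\left(\|\mathbf v\|^2-K\bar v^2\right)$$
lies between $\|\mathbf v\|^2$ and $\kappa_t\|\mathbf v\|^2$.

(ii) There are $\varepsilon,p\in(0,1/2)$ and $b_2,\alpha,c_1>0$, depending only on $t$, with the following property. Put $K^+=\lfloor(1+\varepsilon+\varepsilon^2)K\rfloor$ and $n=\lceil\varepsilon K/p\rceil$, and let $\boldsymbol\chi\in\{0,1\}^n$ have $(\varepsilon+o(1))K$ ones. For large $K$, on $tK^+$-sparse vectors $(\mathbf v,\mathbf u)\in\mathbb R^{M+n}$, the form
$$G_2=\frac1{tK^+}\Big(\sqrt b\sum_jv_j+\alpha\sum_iu_i\Big)^2+b\left(\|\mathbf v\|^2-K\bar v^2\right)+b_2\|\mathbf u-\bar v(\boldsymbol\chi-p\mathbf 1)\|^2$$
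lies between $(1+c_1)\|(\mathbf v,\mathbf u)\|^2$ and $\kappa_t\|(\mathbf v,\mathbf u)\|^2$.

Proof: See Appendix C.

### c) The planted problem

Fix $\eta\in(0,1/4)$. Choose a uniform $K$-subset $T$ of $\{1,\dots,M\}$. Then choose $\mathbf h$ uniformly among the unit vectors supported on $T$ that satisfy $\sum_jh_j=(1-\eta)\sqrt K$ and $\max_j|h_j|\le2/\sqrt K$. Note that $\|\mathbf h-\mathbf 1_T/\sqrt K\|^2=2\eta$.

Under the *null law*, we observe $L$ independent rows $\mathbf g_i\sim N(0,\mathbf I_M)$. Under the *planted law*, we observe
$$(\mathbf I-\mathbf h\mathbf h^{\mathsf T})\mathbf g_i+\zeta_i\mathbf h,\qquad i=1,\dots,L,$$
where the hidden variables $\zeta_i$ are independent and centered, with $|\zeta_i|\le B$. A test *succeeds* if both of its error probabilities tend to zero as $K\to\infty$.

**Hypothesis A.** If $M\ge K^3$, $L=O(K\log M)$ and $B=0$, then no randomized test with running time $2^{O(K)}M^{O(1)}$ succeeds.

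**Hypothesis B.** If $M=K^3$, $L=O(K\log M)$ and $B=O(\sqrt{\log M})$, then no randomized polynomial-time test succeeds.

These are average-case conjectures of the kind used in [12]–[14]. We do not derive them from a worst-case assumption. The standard evidence for such conjectures is a bound for low-degree polynomials [15], and we prove one.

**Lemma 4. (Low-degree indistinguishability)** Let $M\ge K^3$ and $L\ge K\log M$. For an absolute $c>0$, every polynomial $F$ in the observations whose degree is at most $c(K\log M)^2/((1+B)^4L)$ satisfies
$$|\mathbb E_{\rm planted}F-\mathbb E_{\rm null}F|\le o(1)\sqrt{\operatorname{Var}_{\rm null}F},$$
uniformly in $F$.

Proof: See Appendix D.

The lemma reaches degree $\Omega(K\log M)$ in the setting of Hypothesis A, and $\Omega(K/\log M)$ in that of Hypothesis B.

## 3. THE PURSUIT ALGORITHMS

Both algorithms keep the projection and least-squares steps of [1]. They differ from it in the identification step: blocks are ranked by the solution of a convex program rather than by their correlation with the residual.

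**Algorithm 1. Branching pursuit**

Input: $\mathbf D,\mathbf y,K,t$, noise level $\sigma\ge0$, and $\gamma\in(0,1/2]$ with $\kappa-1\le(1-\gamma)(\kappa_t-1)$.

Initialize: $c_0=(\gamma/(11t))^2$, and a search tree with root $S=\varnothing$.

Iteration, at every node $S$ with $k=K-|S|>0$:

1) Find the solution $\mathbf m$ of
$$\min\ \frac1k\|\mathbf m\|_{2,1}^2+2t\|\mathbf m\|^2\quad\text{subject to}\quad\|\mathbf D^S\mathbf m-\mathbf y^S\|\le\sigma. \tag{4}$$
If (4) is infeasible, $S$ has no children.

2) Sort the blocks outside $S$ by decreasing $\|\mathbf m[j]\|$.

3) For each $1\le i\le k$ and each $i$-subset $I$ of the first $\lfloor i/c_0\rfloor$ blocks, create the child $S\cup I$.

Output: among the least-squares fits of $\mathbf y$ on the nodes, one with the smallest residual.

The second algorithm does not branch. For a problem $(\mathbf D,\mathbf y,k)$ it uses the following semidefinite program. The variables are a vector $\mathbf m$, numbers $\pi_j\ge0$, and a symmetric matrix $\mathbf X$ with $d\times d$ blocks $\mathbf X_{ij}$.
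$$\begin{aligned}\min\ \operatorname{tr}\mathbf X\quad\text{subject to}\quad&\mathbf X\succeq\mathbf m\mathbf m^{\mathsf T},\quad\mathbf D\mathbf m=\mathbf y,\quad\operatorname{tr}(\mathbf D\mathbf X\mathbf D^{\mathsf T})\le\|\mathbf y\|^2,\\&\pi_j\mathbf X_{jj}\succeq\mathbf m[j]\mathbf m[j]^{\mathsf T},\quad\textstyle\sum_j\pi_j\le k,\\&\big[\operatorname{tr}(\mathbf D_i\mathbf X_{ij}\mathbf D_j^{\mathsf T})\big]_{i,j}\preceq\kappa\operatorname{diag}(\operatorname{tr}\mathbf X_{jj}).\end{aligned} \tag{5}$$
The last constraint imposes the upper RIP inequality on every blockwise rescaling of the unknown.

**Algorithm 2. Semidefinite pursuit**

Input: $\mathbf D,\mathbf y,K,t,\kappa$.

Initialize: $S=\varnothing$.

Iteration:

1) If $\mathbf y^S=0$, quit. Otherwise put $k=K-\lceil|S|/t\rceil$.

2) If $k<k_0(t)$, search for at most $k$ blocks whose addition to $S$ makes the residual zero, add them, and quit.

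3) For $(\mathbf D^S,\mathbf y^S,k)$, compute a solution $\mathbf m'$ of $\mathbf D^S\mathbf m'=\mathbf y^S$ with least $\|\mathbf m'\|_{2,1}$, and a solution $\mathbf m$ of (5).

4) Choose $\mathbf w\in\{\mathbf m,\mathbf m'\}$ by a fair coin. Add one block to $S$, choosing $j$ with probability $\|\mathbf w[j]\|^2/\|\mathbf w\|^2$.

Output: the least-squares fit on $S$, if it is $K$-sparse and has zero residual. Otherwise, or if a step is infeasible, restart.

## 4. ANALYSIS USING BLOCK RIP

The main conclusion is Theorem 1. An algorithm is said to work *at level $(t,\kappa)$* if it works for all sizes, every $\mathbf D$ with $\mathrm{RIP}(tK,\kappa)$, and every $K$-sparse $\mathbf x$. In (b) and (d), randomized algorithms with success probability at least $2/3$ are included.

**Theorem 1.** Fix an integer $t\ge2$ and a number $\kappa\geq 1$.

(a) If $\kappa<\kappa_t$, Algorithm 1 works at level $(t,\kappa)$. From any $\mathbf y$ with $\|\mathbf y-\mathbf D\mathbf x\|\le\sigma$, it returns $\hat{\mathbf x}$ with
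$$\|\hat{\mathbf x}-\mathbf x\|\le42t\sigma/\gamma,$$
and it visits at most $(26t/\gamma)^{2K}$ nodes. If $\sigma=0$ and $\mathbf x\ne0$, its first convex program already gives correlation at least $\gamma/(11t)$ with $\mathbf x$.

(b) Suppose that $\kappa>\kappa_t$ and that Hypothesis A holds. For any fixed $d$, no algorithm with running time $2^{O(K)}$ times a polynomial achieves a fixed positive correlation with $\mathbf x\neq0$ at level $(t,\kappa)$, even without noise.

(c) For every $\epsilon>0$ there is $t_0$ such that, if $t\ge t_0$ and $\kappa\le\kappa_t-\epsilon$, Algorithm 2 recovers $\mathbf x$ from $\mathbf y=\mathbf D\mathbf x$ at level $(t,\kappa)$ in expected polynomial time. The degree of the polynomial depends on $t$.

(d) Suppose that Hypothesis B holds. There is $\kappa'<\kappa_t$ such that, for any fixed $d$, no polynomial-time algorithm recovers $\mathbf x$ from $\mathbf y=\mathbf D\mathbf x$ at level $(t,\kappa')$.

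Three theorems lead to this result. The first two concern the identification steps, and the third is the reduction.

**Theorem 2.** Let $\mathbf D$ have $\mathrm{RIP}(tk,\kappa)$, with $\gamma$ as in Algorithm 1. Let $\mathbf x\ne0$ be $k$-sparse, and suppose that $\|\mathbf y-\mathbf D\mathbf x\|\le\sigma\le\gamma\|\mathbf x\|/(20\sqrt t)$. Then the solution $\mathbf m$ of (4) for $(\mathbf D,\mathbf y,k)$ has correlation at least $\gamma/(11t)$ with $\mathbf x$.

Proof: Normalize $\|\mathbf x\|=1$. Since $\|\mathbf y\|>\sigma$, we have $\mathbf m\ne0$. The vector $\mathbf x$ is feasible and $\|\mathbf x\|_{2,1}^2\le k$. First-order optimality in the direction $\mathbf x-\mathbf m$ therefore gives
$$\frac1k\|\mathbf m\|_{2,1}^2+4t\|\mathbf m\|^2\le1+4t\langle\mathbf m,\mathbf x\rangle. \tag{6}$$
Comparing the two objective values also gives $\|\mathbf m\|^2\le1+1/(2t)\le5/4$.

Let $\mathbf Z$ be the random one-block vector that equals $\|\mathbf m\|_{2,1}\mathbf m[j]/\|\mathbf m[j]\|$ on block $j$ with probability $\|\mathbf m[j]\|/\|\mathbf m\|_{2,1}$. Its mean is $\mathbf m$. Let $\mathbf w_n$ be the average of $n$ independent copies of $\mathbf Z$. Put $R=\kappa_t-1$ and $\mu=\sqrt{t/R}$, so that $1-\mu=\sqrt{(t-1)/R}$ by (1). The vectors
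$$\mathbf v=\mathbf x-(1-\mu)\mathbf w_{(t-1)k},\qquad\mathbf v'=\mu\,\mathbf w_{tk}$$
are $tk$-sparse. They have the same covariance matrix $\operatorname{Cov}(\mathbf Z)/(Rk)$, whose trace $V$ is at most $\|\mathbf m\|_{2,1}^2/(Rk)$.

We have $\|\mathbf D(\mathbf x-\mathbf m)\|\le2\sigma$, and $\|\mathbf D\mathbf m\|\le2\sqrt t+2\sigma$ because $\kappa\le4t$. The covariances cancel, so
$$\mathbb E\|\mathbf D\mathbf v\|^2-\mathbb E\|\mathbf D\mathbf v'\|^2=\|\mathbf D(\mathbf x-\mathbf m)+\mu\mathbf D\mathbf m\|^2-\|\mu\mathbf D\mathbf m\|^2\le12\sigma^2+8\sqrt t\,\sigma\le\frac\gamma2 .$$
Apply the lower RIP inequality to $\mathbf v$ and the upper one to $\mathbf v'$. This gives
$$\|\mathbf x-(1-\mu)\mathbf m\|^2\le\kappa\mu^2\|\mathbf m\|^2+(\kappa-1)V+\frac\gamma2 .$$
Here $\kappa\mu^2\le2t\le4t(1-\gamma)$ and $(\kappa-1)V\le(1-\gamma)\|\mathbf m\|_{2,1}^2/k$. Hence (6) yields
$$1-2(1-\mu)\langle\mathbf m,\mathbf x\rangle\le(1-\gamma)\left(1+4t\langle\mathbf m,\mathbf x\rangle\right)+\frac\gamma2 .$$
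Since $2(1-\mu)\le1$, it follows that $\langle\mathbf m,\mathbf x\rangle\ge\gamma/(8t+2)\ge\gamma/(9t)$. Dividing by $\|\mathbf m\|\le\sqrt{5/4}$ completes the proof. ∎

Theorem 2 places a fixed fraction of the energy of $\mathbf m$ on the support. To avoid branching we need a fraction greater than $1/t$, because each correct block pays for $t-1$ wrong ones in the order of the RIP.

**Theorem 3.** For every $\epsilon>0$ there is $t_0$ with the following property. Let $t\ge t_0$, $k\ge k_0(t)$ and $\kappa\le4t-1-\epsilon$. Let $\mathbf D$ have $\mathrm{RIP}(tk,\kappa)$, and let $\mathbf y=\mathbf D\mathbf x$, where $\mathbf x\neq0$ is $k$-sparse with support $T$. If $\mathbf m'$ is an $l_2/l_1$ minimizer and $\mathbf m$ comes from a solution of (5), then at least one $\mathbf w\in\{\mathbf m,\mathbf m'\}$ satisfies
$$\|\mathbf w_T\|^2\ge(4/t)\|\mathbf w\|^2. \tag{7}$$

Proof: Suppose that there are counterexamples with $t\to\infty$, normalized so that $\|\mathbf x\|=1$. All limits refer to this sequence. The triple $(\mathbf m,\boldsymbol\pi,\mathbf X)=(\mathbf x,\mathbf 1_T,\mathbf x\mathbf x^{\mathsf T})$ is feasible for (5). So the optimal triple satisfies
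$$\operatorname{tr}\mathbf X\le1,\qquad\|\mathbf m\|_{2,1}\le\sum_j\sqrt{\pi_j\operatorname{tr}\mathbf X_{jj}}\le\sqrt k. \tag{8}$$
The proof has five stages.

*Stage 1: two consequences of Lemma 2.* Take $\tau=t-1$. First let $a=0$ and $\mathbf D(\mathbf f-\mathbf z)=0$. The blocks of $\mathbf z$ with $P_j<1$ have total energy at most $C\beta^2/t$. Since $\kappa\le4t$, inequality (3) gives
$$\|\mathbf f-\mathbf z\|^2\le(1+C/t)\beta^2. \tag{9}$$

Next put $V=\operatorname{Var}_\nu Q$ and $a=a_0(Q-\mathbb E_\nu Q-V/2)$, where $a_0>0$ is a small absolute constant. Then
$$\mathbb E_\nu[aQ]\ge a_0V/2,\qquad\mathbb E_\nu a=-a_0V/2,\qquad\mathbb E_\nu a^2\le2a_0^2V.$$
By (2), $\mathbb E_\nu\rho\le1$. Also $\mathbb E_\nu[(1+a)^2;P<1]\le1-a_0V/2-\nu(P\ge1)/2$. Writing $\Delta(\mathbf z)=\operatorname{Var}_\nu Q+\nu(P\ge1)$, we obtain from (3)
$$\|\mathbf f\|\le(1+C/t)\big(\|\mathbf D(\mathbf f-\mathbf z)\|+\beta\,(1-c\Delta(\mathbf z))\big). \tag{10}$$

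*Stage 2: the profile of $\mathbf m$ is nearly constant.* Both choices of $\mathbf w$ satisfy $\|\mathbf w_T\|<2\|\mathbf w\|/\sqrt t$. Apply (9) with $\mathbf f=\mathbf x-\mathbf w_T$ and $\mathbf z=\mathbf w_{T^c}$:
$$1-4\|\mathbf w\|/\sqrt t+\|\mathbf w\|^2\le\|\mathbf x-\mathbf w\|^2\le(1+C/t)\|\mathbf w\|_{2,1}^2/k.$$
For $\mathbf w=\mathbf m'$, this gives $\|\mathbf x\|_{2,1}^2/k\ge1-C/t$, and hence $\sum_{j\in T}(\|\mathbf x[j]\|-k^{-1/2})^2\le C/t$. For $\mathbf w=\mathbf m$, together with (8), it gives $\|\mathbf m\|^2\le C/t$, and hence $\|\mathbf m_T\|\le C/t$. By Cauchy–Schwarz,
$$\langle\mathbf m,\mathbf x\rangle\le\|\mathbf m_T\|_{2,1}/\sqrt k+Ct^{-3/2}.$$
From now on, $\mathbf f=\mathbf x-\mathbf m_T$ and $\mathbf z=\mathbf m_{T^c}$. Using (8) again,
$$\|\mathbf f\|\ge1-\langle\mathbf m,\mathbf x\rangle\ge\beta-Ct^{-3/2}. \tag{11}$$
We have $\|\mathbf f\|\to1$ and $\beta\le1$, so (10) forces $\beta\to1$ and $\Delta(\mathbf z)\to0$. Along a subsequence, $P$ therefore converges in $\nu$-probability to a constant $P_0\in[0,1]$.

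*Stage 3: the case $P_0=0$.* Apply Lemma 2 with $\tau=t$ and the constant $a=(1+\epsilon/4)/(4t)$. Since $\mathbb E_\nu Q\to1$, (2) gives $\mathbb E_\nu\rho\le1-1/t$ for large $t$. Square (3), multiply by $4t/\beta^2$ and use (11). The result is
$$4t+1-o(1)\le(1+Ct^{-2})\kappa(1+a)^2\le\kappa+2+\epsilon/2+o(1).$$
This contradicts $\kappa\le4t-1-\epsilon$.

*Stage 4: if $P_0>0$, the matrix $\mathbf X$ supplies a perturbation.* Constants may now depend on $P_0$. Put $\omega=P_0/(t\sqrt k)$. There is a set $J\subset T^c$ with $\nu(J)\to1$ on which $\|\mathbf m[j]\|=(1+o(1))\omega$ uniformly. Thus $|J|\omega=(1+o(1))\sqrt k$ and $|J|\omega^2=O(1/t)$. We write "avg" for the average over $j\in J$.

Let $\mathbf u_j=\mathbf m[j]/\|\mathbf m[j]\|$ and $r_j=(|J|\,\mathbf u_j^{\mathsf T}\mathbf X_{jj}\mathbf u_j)^{1/2}$. The bound $\operatorname{tr}\mathbf X\le1$ gives $\operatorname{avg}r_j^2\le1$. The constraints on $\boldsymbol\pi$ give $\operatorname{avg}r_j^{-2}\le1+o(1)$. Hence $\operatorname{avg}(r_j-1/r_j)^2\to0$, and so $\operatorname{avg}(r_j-1)^2\to0$. In particular, all but $o(1)$ of the trace of $\mathbf X$ lies in the directions $\mathbf u_j$, $j\in J$.

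Draw $\mathbf g\sim N(0,\mathbf X-\mathbf m\mathbf m^{\mathsf T})$. Since $\|\mathbf m\|\to0$, there are standard normal variables $\xi_j$, possibly dependent, such that
$$\mathbb E\operatorname{avg}\big\|\sqrt{|J|}\,\mathbf g[j]-\xi_j\mathbf u_j\big\|^2\to0. \tag{12}$$
The first line of (5) forces $\mathbf D\mathbf g=0$. The last line, tested on the indicator of $J^c$, then gives
$$\mathbb E\|\mathbf D\mathbf g_J\|^2=\mathbb E\|\mathbf D\mathbf g_{J^c}\|^2\le\kappa\sum_{j\notin J}\operatorname{tr}\mathbf X_{jj}=o(t).$$
Fix a small $\theta>0$ and put $\mathbf z'=\mathbf z+\theta\omega\sqrt{|J|}\,\mathbf g_J$. Then $\mathbb E\|\mathbf D(\mathbf f-\mathbf z')\|\to0$.

*Stage 5: the perturbation contradicts (10).* Primes denote the profile of $\mathbf z'$, with $\tau=t-1$. Put $W_j=\|\mathbf z'[j]\|/\omega$. Then
$$\mathbb E\operatorname{avg}\big|W_j-|1+\theta\xi_j|\big|\to0,\qquad\beta'=(1+o(1))\operatorname{avg}W_j+o(1), \tag{13}$$
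by (12) and $\nu(J)\to1$. For small $\theta$, the Gaussian tail bound gives $\mathbb E\beta'\le1+\theta^6+o(1)$. It also gives $\mathbb EH\le\theta^6+o(1)$, where
$$H=\operatorname{avg}\,(1+W_j)\mathbf 1\{|W_j-1|>1/2\}.$$
By (10), $\beta'(1-c\Delta(\mathbf z'))\ge1$ up to an error that tends to zero in mean. It follows that
$$\mathbb E|\beta'-1|+\mathbb E[\beta'\Delta(\mathbf z')]\le C\theta^6+o(1).$$
By Markov's inequality, outside an event of probability $C\theta+o(1)$, each of $|\beta'-1|$, $\Delta(\mathbf z')$ and $H$ is at most $\theta^5$.

Suppose that these three bounds hold. On $J$ we have $P'_j=\lambda W_j$, where $\lambda=(1+o(1))P_0/\beta'$. We also have $\nu'_j\ge c/|J|$ whenever $W_j\ge1/2$. Put $\bar W=(1-\mathbb E_{\nu'}Q')/\lambda\le C$.

Blocks with $|W_j-1|\le1/2$ and $P'_j<1$ contribute at most $C\sqrt{\Delta(\mathbf z')}$ to $\operatorname{avg}|W_j-\bar W|$. The other blocks contribute at most $C(\Delta(\mathbf z')+H)$. Since $\operatorname{avg}W_j=1+O(\theta^5)+o(1)$, we conclude that $\operatorname{avg}|W_j-1|\le C\theta^{5/2}+o(1)$.

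By (13) and Cauchy–Schwarz, the exceptional event contributes at most $C\theta^{3/2}+o(1)$ to $\mathbb E\operatorname{avg}|W_j-1|$. So this expectation is at most $C\theta^{3/2}+o(1)$. But by (13) it tends to $\mathbb E\big||1+\theta\xi|-1\big|\ge\theta/2$, where $\xi$ is standard normal. For small $\theta$ this is a contradiction. ∎

**Theorem 4.** Fix $t\ge2$.

(i) For every $\kappa>\kappa_t$, there is a planted problem as in Hypothesis A whose rows can be turned, in polynomial time, into a pair $(\mathbf D,\mathbf y)$ with $d=1$. Under the planted law, with probability tending to one, $\mathbf D$ has $\mathrm{RIP}(tK,\kappa)$ and $\mathbf y=\mathbf D\mathbf h$.

(ii) For some $\kappa'<\kappa_t$, there is a planted problem as in Hypothesis B whose rows can be turned, in polynomial time, into a matrix $\mathbf D$ and $O(K)$ vectors $\mathbf y$. Under the planted law, with probability tending to one, $\mathbf D$ has $\mathrm{RIP}(tK^+,\kappa')$ and one of these vectors is the image of a $K^+$-sparse vector $(\sqrt K\mathbf h,\boldsymbol\chi)$.

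Proof: Take $L_0=\lceil C_\eta tK\log M\rceil$ rows with $\zeta_i=0$. They form a matrix $\mathbf A=\boldsymbol\Gamma(\mathbf I-\mathbf h\mathbf h^{\mathsf T})$, where $\boldsymbol\Gamma$ is standard Gaussian. For large $C_\eta$, the matrix $\boldsymbol\Gamma/\sqrt{L_0}$ has $\delta_{3tK}\le\eta$ with probability tending to one [16]. Consequently, for all $2tK$-sparse $\mathbf v$,
$$\|\mathbf A\mathbf v\|^2/L_0=\|\mathbf v\|^2-K\bar v^2+O(\sqrt\eta)\|\mathbf v\|^2.$$

For (i), define
$$\mathbf D\mathbf v=\Big(\sqrt{b/(tK)}\,\textstyle\sum_jv_j,\ \ \sqrt{b/L_0}\,\mathbf A\mathbf v\Big).$$
On $tK$-sparse vectors, $\|\mathbf D\mathbf v\|^2=G_1(\mathbf v)+O_t(\sqrt\eta)\|\mathbf v\|^2$. For small $\eta$, Lemma 3(i) gives the RIP after a fixed rescaling. The vector $\mathbf y=\mathbf D\mathbf h$ is known, because $\mathbf A\mathbf h=0$ and $\sum_jh_j$ is prescribed.

For (ii), use the constants of Lemma 3(ii). Take $n$ further rows, forming a matrix $\mathbf A'$, with
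$$\zeta_i=(\chi_i-p)\sqrt{L_0/K}\big/\eta,$$
where the $\chi_i$ are independent Bernoulli$(p)$ variables. Thus $B=O(\sqrt{\log M})$. Put
$$\mathbf C=\frac{\eta}{\sqrt{L_0}}\mathbf A'=\frac{(\boldsymbol\chi-p\mathbf 1)\mathbf h^{\mathsf T}}{\sqrt K}+\frac{\eta}{\sqrt{L_0}}\boldsymbol\Gamma'(\mathbf I-\mathbf h\mathbf h^{\mathsf T}).$$
The Gaussian matrix $\boldsymbol\Gamma'$ has $n\le L_0$ rows, so the same upper RIP bound applies to it. Hence $\|\mathbf C\mathbf v-\bar v(\boldsymbol\chi-p\mathbf 1)\|\le C\sqrt\eta\,\|\mathbf v\|$ for all $2tK$-sparse $\mathbf v$, with probability tending to one. Define
$$\mathbf D(\mathbf v,\mathbf u)=\Big(\frac{\sqrt b\sum_jv_j+\alpha\sum_iu_i}{\sqrt{tK^+}},\ \ \sqrt{b/L_0}\,\mathbf A\mathbf v,\ \ \sqrt{b_2}\,(\mathbf u-\mathbf C\mathbf v)\Big).$$
On $tK^+$-sparse unit vectors, its squared norm differs from $G_2$ by $O_t(\sqrt\eta)$. For small $\eta$, Lemma 3(ii) gives the RIP with $\kappa'=\kappa_t/(1+c_1/2)$ after a fixed rescaling.

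The vector $(\sqrt K\mathbf h,\boldsymbol\chi)$ is $K^+$-sparse with probability tending to one. The last two components of its image are $0$ and $\sqrt{b_2}\,p\mathbf 1$. The first depends only on $\sum_i\chi_i$, which has $n+1$ possible values. ∎

Theorem 1 can now be proved.

*Part (a).* Let $T$ be the support of $\mathbf x$, and consider a node $S\subset T$. By Lemma 1, $\mathbf D^S$ has $\mathrm{RIP}(tk,\kappa)$.

Suppose that $\|\mathbf x_{T\setminus S}\|>20\sqrt t\,\sigma/\gamma$. Theorem 2 then gives $\|\mathbf m_{T\setminus S}\|^2\ge c_0\|\mathbf m\|^2$. By summation by parts, some nonempty initial segment of the sorted blocks has at least a fraction $c_0$ of its members in $T$. Hence $S$ has a child contained in $T$.

The tree therefore contains a node $S\subset T$ with $\|\mathbf x_{T\setminus S}\|\le20\sqrt t\,\sigma/\gamma$. Its residual is at most $41t\sigma/\gamma$. The output is $K$-sparse and has no larger residual, so the lower RIP inequality gives the error bound.

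A node has at most $(e/c_0)^i$ children that add $i$ blocks. Summing over the compositions of $s$, at most $2^{s-1}(e/c_0)^s$ nodes have size $s\ge1$. The total number of nodes is at most $(2e/c_0)^K\le(26t/\gamma)^{2K}$. The last assertion of (a) is Theorem 2 at the root.

*Part (b).* Apply the supposed algorithm to the pair from Theorem 4(i), and normalize its output to a unit vector $\hat{\mathbf h}$. Take $K$ fresh rows with $\zeta_i=0$. Their inner products with $\hat{\mathbf h}$ have variance $1$ under the null law and $1-\langle\hat{\mathbf h},\mathbf h\rangle^2$ under the planted law. The empirical variance gives a successful test, contrary to Hypothesis A. For a randomized algorithm, test the outputs of $\lceil\log K\rceil$ independent runs.

For block length $d$, use $\mathbf D\otimes\mathbf I_d$ and $\mathbf y\otimes\mathbf e_1$, and keep the first coordinate of each output block. This preserves the RIP bounds and does not decrease a positive correlation.

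*Part (c).* Since $\kappa_t<4t-1$, Theorem 3 applies. Call a run *on track* as long as $|S\cap T|\ge|S|/t$. On track, we have $|T\setminus S|\le k$ and $tK-|S|\ge tk$. By Lemma 1 and Theorem 3, the next block then lies in $T$ with conditional probability at least $2/t$.

The partial sums of independent Bernoulli$(2/t)$ variables stay at least $i/t$ at all times $i$ with a probability $c_t>0$. This follows from the strong law, after forcing finitely many initial terms to equal one. By coupling, a run stays on track with probability at least $c_t$.

Such a run ends with zero residual and $|S\cup T|\le tK$, so it returns $\mathbf x$. By uniqueness, no other vector can be accepted. Each run takes polynomial time, and the expected number of runs is at most $1/c_t$.

*Part (d).* Run the supposed algorithm on each vector from Theorem 4(ii). Declare "planted" if the first $M$ coordinates of some output form a nonzero $K$-sparse vector in the kernel of $\mathbf A$. Under the null law, almost surely no such vector exists. With repetition and block length treated as in (b), this test contradicts Hypothesis B. ∎

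## 5. COMPARISON OF RECOVERY CONDITIONS

Table 1 lists the bounds on $\delta_{tK}$ for the two most common orders. The first two rows describe sufficient conditions for particular methods. The last row allows running time $2^{O(K)}$ times a polynomial. Under Hypothesis A, it is optimal among all algorithms with that running time.

Table 1. Bounds on the block RIP constant

| Method | $\delta_{2K}$ | $\delta_{3K}$ |
|---|---|---|
| Block Subspace Pursuit [1] | – | $0.1672$ |
| Mixed $l_2/l_1$ minimization [5], [6] | $1/\sqrt2\approx0.7071$ | $\sqrt{2/3}\approx0.8165$ |
| Algorithm 1 | $(7+4\sqrt2)/17\approx0.7445$ | $(11+4\sqrt6)/25\approx0.8319$ |

Under the same hypothesis, the last row is also the exact threshold for achieving a fixed positive correlation in polynomial time, with no restriction on $K$. By Theorem 1(d), under Hypothesis B there is an interval just below it in which this weak form of recovery takes polynomial time but exact recovery does not.

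## 6. CONCLUSION

For integers $t\ge2$ and fixed $\kappa<2t+2\sqrt{t(t-1)}$, the block RIP of order $tK$ permits stable reconstruction in time $2^{O(K)}$ times a polynomial. Under Hypothesis A, this bound cannot be improved. For noiseless data and unrestricted $K$, polynomial time suffices up to $\kappa=4t-1-o(1)$ as $t\to\infty$, whereas the $l_2/l_1$ condition stops at $4t-2-o(1)$.

Two questions remain open. One is the exact polynomial-time threshold for a fixed $t$ and unrestricted $K$. The other is whether the hardness statements follow from a worst-case complexity assumption.

## APPENDIX A. PROOF OF LEMMA 1

Let $\mathbf v$ be $(n-|S|)$-sparse and supported outside $S$. Then
$$\|\mathbf D^S\mathbf v\|=\min_{\mathbf u}\|\mathbf D\mathbf v-\mathbf D_S\mathbf u\|\ge\|\mathbf v\|.$$
The other two inequalities hold because an orthogonal projection does not increase norms. ∎

## APPENDIX B. PROOF OF LEMMA 2

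We construct random vectors $\mathbf v,\mathbf v'$, each with independent blocks. Outside the support of $\mathbf z$, put $\mathbf v=\mathbf f$ and $\mathbf v'=0$. If $P_j\ge1$, put $\mathbf v[j]=-\mathbf z[j]$ and $\mathbf v'[j]=0$. If $0<P_j<1$, let $q_j=\rho_jP_j\le1$ and put
$$\mathbf v[j]=-\frac{1-a_j}{2q_j}\mathbf z[j]\ \text{ with probability }q_j,\qquad\mathbf v'[j]=\frac{1+a_j}{2P_j}\mathbf z[j]\ \text{ with probability }P_j,$$
each block being zero otherwise.

Then $\mathbb E\mathbf v-\mathbb E\mathbf v'=\mathbf f-\mathbf z$. By (2),
$$(1-a_j)^2(1/q_j-1)=(1+a_j)^2(1/P_j-1),$$
so the two vectors have equal covariance matrices. Consequently,
$$(\mathbb E\|\mathbf D\mathbf v\|^2)^{1/2}\le\|\mathbf D(\mathbf f-\mathbf z)\|+(\mathbb E\|\mathbf D\mathbf v'\|^2)^{1/2}. \tag{B.1}$$

Put $n=(1-t^{-2})\tau k$. The expected number of nonzero blocks of $\mathbf v'$ is at most $n$. That of $\mathbf v-\mathbf f$ is at most $n\,\mathbb E_\nu\rho\le(1-t^{-2})(t-1)k$. Let $N'$ be the number of nonzero blocks of $\mathbf v'$. By Chernoff's bound we can choose $k_0(t)$ so that, conditionally on the value of any one block,
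$$\Pr(\mathbf v\text{ is $tk$-sparse})\ge1-t^{-2},\qquad\mathbb E\lceil N'/(tk)\rceil\le1+t^{-2}.$$
Splitting $\mathbf v'$ into $tk$-sparse pieces gives $\|\mathbf D\mathbf v'\|^2\le\kappa\lceil N'/(tk)\rceil\|\mathbf v'\|^2$. Expanding the squared norms over blocks, we obtain
$$\mathbb E\|\mathbf D\mathbf v\|^2\ge(1-t^{-2})\mathbb E\|\mathbf v\|^2,\qquad\mathbb E\|\mathbf D\mathbf v'\|^2\le(1+t^{-2})\kappa\,\mathbb E\|\mathbf v'\|^2.$$
Finally,
$$\mathbb E\|\mathbf v\|^2=\|\mathbf f\|^2+\sum_{P_j\ge1}\|\mathbf z[j]\|^2+\frac{k\beta^2}{4n}\mathbb E_\nu\big[(1-a)^2/\rho\,;P<1\big],$$
$$\mathbb E\|\mathbf v'\|^2=\frac{k\beta^2}{4n}\mathbb E_\nu\big[(1+a)^2;P<1\big].$$
Substitution in (B.1) gives (3). ∎

## APPENDIX C. PROOF OF LEMMA 3

The number $b=t+\sqrt{t(t-1)}$ exceeds $2$ and satisfies
$$t\left(\frac1b+\frac1{b-1}\right)=\frac b{b-1}. \tag{C.1}$$
For $b'>1$ and $A=\sqrt{(b'-1)/(b-1)}$, completing the square gives
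$$\min_v\Big\{2av+b'(v-w)^2-v^2+\frac{\mathbf 1\{v\ne0\}}{b-1}\Big\}=b'w^2-\frac{\big((b'w-a)^2-A^2\big)_+}{b'-1}. \tag{C.2}$$
We also use the identity $\|\mathbf v\|^2-K\bar v^2=\|\mathbf v-\bar v\mathbf 1_T\|^2$.

*Part (i).* The upper bound follows from Cauchy–Schwarz. The lower bound is clear when $\bar v=0$, so scale to $\bar v=1$. Use
$$\frac b{tK}\Big(\sum_jv_j\Big)^2\ge2\sum_jv_j-\frac{tK}b,$$
and add the nonpositive quantity $(|\operatorname{supp}\mathbf v|-tK)/(b-1)$. By (C.1), $G_1-\|\mathbf v\|^2$ is at least $-Kb/(b-1)$ plus one minimum (C.2) for each coordinate, with $b'=b$, $a=1$ and $w=\mathbf 1_T(j)$. This minimum is $0$ off $T$ and $b/(b-1)$ on $T$. The total is zero, as required.

*Part (ii).* With $A=A(b')$ as above, put
$$\Psi(b')=\sqrt{\frac{2b-b'}b}+\frac{A(b'+1)-b'}{b'-1}.$$
Then $\Psi(b)=b/(b-1)$ and $\Psi'(b)=1/(2b(b-1))>0$. Fix $b_2\in(b,2b)$ so close to $b$ that $\Psi(b_2)>\Psi(b)$ and $b_2>2A$, where from now on $A=A(b_2)>1$. For small $\varepsilon\le1/4$, define
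$$\alpha=\sqrt{2b-(1+4\varepsilon)b_2},\qquad a=\alpha/\sqrt b<1,\qquad p=(A-a)/b_2\in(0,1/2).$$

For large $K$ we have $\|\boldsymbol\chi-p\mathbf 1\|^2\le\varepsilon K$. Hence
$$b_2\|\mathbf u-\bar v(\boldsymbol\chi-p\mathbf 1)\|^2\le(1+4\varepsilon)b_2\|\mathbf u\|^2+b_2\left(\varepsilon+\tfrac14\right)K\bar v^2\le(1+4\varepsilon)b_2\|\mathbf u\|^2+bK\bar v^2.$$
By Cauchy–Schwarz, the first term of $G_2$ is at most $b\|\mathbf v\|^2+\alpha^2\|\mathbf u\|^2$. These two estimates give the upper bound.

For the lower bound, repeat the argument of (i) with $tK^+$ in place of $tK$. The coordinates of $\mathbf v$ again contribute $K\Psi(b)$. Those of $\mathbf u$ contribute (C.2) with $b'=b_2$, the present $a$, and $w=\chi_i-p$.

If $\chi_i=0$, then $b_2w-a=-A$. If $\chi_i=1$, then $b_2w-a=b_2-A>A$. The total contribution of $\mathbf u$ is therefore
$$\varepsilon K\Big(b_2(1-p)-\frac{b_2^2-2Ab_2}{b_2-1}\Big)+o(K)=\varepsilon K\big(\Psi(b_2)-O(\varepsilon)\big)+o(K).$$
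Subtract $K^+\Psi(b)$ and fix $\varepsilon$ small. By homogeneity,
$$G_2\ge\|(\mathbf v,\mathbf u)\|^2+cK\bar v^2,$$
where $c>0$ depends only on $t$. The last two terms of $G_2$ also give
$$\sqrt{G_2}\ge\sqrt b\,\big(\|(\mathbf v,\mathbf u)\|-\sqrt{2K}\,|\bar v|\big).$$
Use the first estimate when $K\bar v^2\ge\|(\mathbf v,\mathbf u)\|^2/32$, and the second otherwise. Since $b>2$, the lower bound holds with $c_1=\min(c/32,1/8)$. ∎

## APPENDIX D. PROOF OF LEMMA 4

We use the Hermite expansion, as in [15]. Let $H_s$ be the orthonormal Hermite polynomials, and put $\phi_i(r)=\sum_s(\mathbb EH_s(\zeta_i))^2r^s$. Write $\prod_{i\le L}\phi_i(r)=\sum_se_sr^s$, where $e_s\ge0$ and $e_0=1$. Let $\mathbf h'$ be an independent copy of $\mathbf h$, with support $T'$.

Among polynomials of degree at most $q$ with null variance one, the largest squared difference of means is the sum of the squared planted means of the nonconstant Hermite basis polynomials. This sum equals
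$$\sum_{s=1}^qe_s\,\mathbb E\langle\mathbf h,\mathbf h'\rangle^s. \tag{D.1}$$

The three-term recurrence gives $|H_s(\zeta)|\le(1+|\zeta|)^s$, and $\mathbb EH_1(\zeta_i)=0$. Put $U=(1+B)^2$. For $0\le r\le1/(2U)$ it follows that $\prod_i\phi_i(r)\le\exp(2LU^2r^2)$. Taking $r=\sqrt{s/L}/(2U)$ gives
$$e_s\le(4\mathrm eU^2L/s)^{s/2}\qquad(1\le s\le L).$$

Let $q\le c(K\log M)^2/(U^2L)$, so that $q\le L$. If $|T\cap T'|=l$, then $|\langle\mathbf h,\mathbf h'\rangle|\le4l/K$. Since $s^{-s/2}\le q^{s/2}/s!$ for $s\le q$,
$$\sum_{s=1}^qe_s(4l/K)^s\le\exp\big(14Ul\sqrt{Lq}/K\big)\le M^{l/6}$$
when $c\le84^{-2}$. The sum is zero for $l=0$. Moreover, $\Pr(|T\cap T'|=l)\le(K^2/M)^l\le M^{-l/3}$. Hence (D.1) is at most $\sum_{l\ge1}M^{-l/6}$, which tends to zero. ∎
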